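# The memory cost of non-identical distributions in online outcome weighted learning of smooth threshold rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online outcome weighted learning aims to estimate a treatment rule from a stream of $T$ patients without storing the stream. We determine how much has to be stored in the following model. The optimal rule of the pooled population compares one of $n\ge2$ covariates with a $C^s$ function of the others, $s>1$. Rewards and covariate densities are bounded, and the density-weighted pooled treatment effect is comparable to the $(\kappa-1)$th power of the distance to this threshold, $\kappa\ge1$. With $\mu=(n-1)/s$ and $q=2\kappa-1+\mu$, the batch minimax excess value is $T^{-\kappa/q}$. All the following statements hold up to logarithmic factors. If the sampling distributions share the optimal rule, obey the same upper bound on the effect, and obey the lower bound on average over short windows, then $T^{\mu/q}$ bits are necessary and sufficient for the batch rate. An online gradient method with a ramp loss and varying Gaussians attains this bound. Without these extra conditions, $T^{\min\{1,n/q\}}$ bits are necessary and sufficient. For $n\ge q$, linear memory is thus unavoidable, even for two consecutive sources with uniform covariates and different effects. We find the whole tradeoff between memory and sample size in the first setting, and in the second when $q\ge n$ or $\kappa=1$.

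*MR Subject Classification:* 68Q32, 68W27, 62C20.

*Keywords:* online learning, outcome weighted learning, varying Gaussian kernels, non-identical distributions, memory lower bounds.

## §1 Introduction

An individualized treatment rule (ITR) selects a treatment from a patient's covariates. Outcome weighted learning (OWL) [25] estimates the best rule by solving a classification problem weighted by clinical outcomes. The batch theory now covers many convex and nonconvex losses [22, 26]. A batch method keeps every record, and the order in which patients arrive does not affect it.

Yang, Fan and Xiang [23] proposed an online OWL algorithm for large streams from several sources. It combines varying Gaussian kernels [21] with the non-identical sampling model of [11, 17]. They prove polynomial rates for the excess value, with explicit exponents below $1/5$. Their iterate retains one kernel function per patient. This leaves open the question that motivates online learning in the first place: can a stream of non-identically distributed patients be replaced by a small running summary without losing batch accuracy?

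We answer it for threshold rules, the boundary fragments of [14, 20]. Their minimax rates are classical and are attained by empirical risk minimization [10, 20]. The active learning rates are also known [4, 13]. These works do not restrict memory. For i.i.d. Sobolev regression, Zhang and Simon [24] showed that an online method needs little more memory than it takes to write down a good estimate. Memory requirements beyond the description length are known in high-dimensional problems [15, 18, 27], in continual learning with many tasks [5], and for optimizing the SVM objective on worst-case streams [1]. We know of no earlier sharp bound of this kind for a nonparametric class of decision rules in fixed dimension.

We prove three results. First, when the sources are concordant in the sense of Assumption 2, a ramp loss variant of the algorithm of [23] attains the batch rate up to a logarithm. It starts from a constant threshold, makes one pass, and needs no continuity of the outcome model. Second, this algorithm can be run in nearly linear time and nearly minimal memory. Third, and mainly, dropping concordance leaves the batch rate unchanged but raises the necessary memory by a polynomial factor, whose exponent we determine exactly. For a wide range of parameters, keeping all the records is optimal up to logarithms.

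Section 2 describes the model and the algorithm. Section 3 states the results, Section 4 proves them, and Section 5 discusses their limits.

## §2 Methodology

Let $m=n-1\ge1$, $I=[0,1]^m$ and $\mathcal X=I\times[0,1]$, and write $x=(x',x_n)$. The records $(x_t,a_t,r_t)$, $1\le t\le T$, are independent with laws $P^{(t)}$. The covariate $x_t$ has a density $p_t$ on $\mathcal X$. The treatment $a_t\in\{-1,1\}$ is independent of $x_t$ and equals $1$ with a fixed probability $\varrho\in(0,1)$. The reward $r_t$ lies in $[0,1]$. Put
$$Y_t=\frac{a_tr_t}{a_t\varrho+(1-a_t)/2},\qquad |Y_t|\le\widetilde M:=\frac1{\min\{\varrho,1-\varrho\}}.$$
Then $\Delta_t(x)=\mathbb E[Y_t\mid x_t=x]$ is the treatment effect. We call $g_t=\Delta_tp_t$ the effect density.

The target is the population seen by a batch method, $\bar P=T^{-1}\sum_tP^{(t)}$. Its effect density is $\bar g=T^{-1}\sum_tg_t$ and its optimal rule is $\mathcal D^*=\operatorname{sign}\bar g$. If $\mathcal V(\mathcal D)$ is the mean reward in $\bar P$ under a rule $\mathcal D$, then
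$$\mathcal V(\mathcal D^*)-\mathcal V(\mathcal D)=\int_{\{\mathcal D\ne\mathcal D^*\}}|\bar g|\,dx.\tag{1}$$

**Definition 1.** *An $S$-bit online algorithm has states $W_t\in\{0,1\}^S$ and a random seed $U$ independent of the data. The state $W_0$ is fixed, $W_t$ is a function of $(t,W_{t-1},x_t,a_t,r_t,U)$, and the output $\widehat{\mathcal D}$ is a function of $(W_T,U)$. These functions are arbitrary measurable maps and may depend on $T$ and on the model parameters.*

Our gradient algorithm learns a rule $\operatorname{sign}(x_n-h(x'))$. Let $K_\sigma(x',\cdot)=\exp\{-|x'-\cdot|^2/(2\sigma^2)\}$ on $\mathbb R^m$, and let $[\,\cdot\,]$ denote clipping to $[1/8,7/8]$.

**Definition 2.** *Online OWL with varying Gaussians and varying ramp loss starts from $h_1\equiv1/2$ and sets*
$$h_{t+1}=h_t-\eta\,Y_t\,\mathbf 1\{x_t\in\mathcal B_t\}\,K_\sigma(x_t',\cdot).\tag{2}$$
*Here $\eta,\sigma,w$ are the current step size, kernel width and ramp width. The band $\mathcal B_t$ is any set determined by the past such that*
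$$\{x\in\mathcal X:|x_n-[h_t(x')]|\le w\}\subset\mathcal B_t\subset\{x\in\mathcal X:|x_n-[h_t(x')]|\le2w\}.\tag{3}$$

Apart from the clipping, the smallest band gives the gradient step of [23] for $f_t=x_n-h_t(x')$, with no regularization, a kernel in $x'$ only, and the nonconvex loss $v\mapsto\min\{(w-v)_+,2w\}$. The freedom in (3) will absorb rounding errors. Related updates appear in one-dimensional stochastic approximation [9] and in learning noisy halfspaces [6].

Fix $s>1$ and $\kappa\ge1$, and set
$$\mu=m/s,\qquad q=2\kappa-1+\mu.$$
The parameters are constant on consecutive stages. For a confidence parameter $\delta\in(0,1)$, stage $j\ge1$ has $N_j$ patients and uses
$$\sigma_j=\Lambda^{-j},\quad w_j=\frac{(\Lambda\sigma_j)^s}{100},\quad N_j=B\Big\lceil N_*\sigma_j^{-sq}\log\frac1{\delta\sigma_j}\Big\rceil,\quad \eta_j=\frac{A^2}{N_j\sigma_j^mw_j^{\kappa-1}}.\tag{4}$$
The constants $A,\Lambda,B,N_*$ are chosen in Section 4.2.

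## §3 Main results

### 3.1 Assumptions

Fix $H\ge1$. Call $\gamma:\mathbb R^m\to\mathbb R$ *admissible* if $\gamma(I)\subset[1/4,3/4]$, its partial derivatives of orders $1,\dots,\lceil s\rceil-1$ are bounded by $H$, and those of the top order are $(s-\lceil s\rceil+1)$-Hölder with constant $H$.

**Assumption 1 (Smooth pooled rule).** *We have $p_t\le H$ for all $t$. For some admissible $\gamma$ and $u(x)=x_n-\gamma(x')$,*
$$H^{-1}|u|^{\kappa-1}\le\bar g\operatorname{sign}u\le H|u|^{\kappa-1}\quad\text{a.e. on }\mathcal X.\tag{5}$$

This is the two-sided noise condition of [4], applied to the effect density. The effect jumps at the threshold when $\kappa=1$ and crosses zero linearly when $\kappa=2$.

**Assumption 2 (Concordant sources).** *With the same $u$, we have $0\le g_t\operatorname{sign}u\le H|u|^{\kappa-1}$ a.e. for every $t$. Moreover,*
$$\frac1\ell\sum_{i=t}^{t+\ell-1}|g_i|\ge H^{-1}|u|^{\kappa-1}\quad\text{a.e., whenever }\ell\ge H\sqrt t\text{ and }t+\ell-1\le T.\tag{6}$$

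For i.i.d. data this follows from Assumption 1. It also allows hospitals with disjoint populations and different effect sizes to take turns. The laws $P^{(t)}$ need not converge.

### 3.2 Learning rates and memory

Unless stated otherwise, constants $c,C>0$ depend only on $n,s,\kappa,H,\varrho$.

**Theorem 1.** *There are constants $A,\Lambda,B,N_*$ with the following property. Under Assumptions 1 and 2, with probability at least $1-\delta$, the algorithm (2)–(4) satisfies*
$$\sup_I|h_t-\gamma|\le C\Big(\frac{\log(2t/\delta)}t\Big)^{1/q}\qquad\text{for all }t\le T+1.$$
*Consequently the excess value of $\operatorname{sign}(x_n-h_t(x'))$ is at most $C(\log(2t/\delta)/t)^{\kappa/q}$.*

Let $\mathfrak R_{\rm pool}(T,S)$ be the minimax expected excess value of $S$-bit online algorithms over all streams satisfying Assumption 1. Define $\mathfrak R_{\rm con}(T,S)$ in the same way over streams satisfying both assumptions.

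In the remaining results, $H\ge H_0(n,s,\kappa)$, $S\ge1$, and $T$ is even and sufficiently large. We write $a\lesssim b$ for $a\le C(\log T)^Cb$, and $a\asymp b$ if also $b\lesssim a$.

**Theorem 2.** *For concordant sources,*
$$\mathfrak R_{\rm con}(T,S)\asymp T^{-\kappa/q}+S^{-\kappa/\mu}.$$
*The upper bound is attained by a finite-precision version of (2), stopped when its memory is full, with $(\log T)^C$ arithmetic operations per patient.*

**Theorem 3.** *Under Assumption 1 alone,*
$$\mathfrak R_{\rm pool}(T,S)\ge c\Big(T^{-\frac\kappa q}+S^{-\frac\kappa{1+\mu}}+(ST\log T)^{-\frac\kappa{q+\min\{n,q\}}}\Big),\tag{7}$$
$$\mathfrak R_{\rm pool}(T,S)\lesssim T^{-\frac\kappa q}+\min\Big\{S^{-\frac\kappa q},\ S^{-\frac\kappa{1+\mu}}+(ST)^{-\frac\kappa{q+n}}\Big\}.\tag{8}$$
*The lower bound holds even if all covariates are uniform and each half of the stream is i.i.d. In particular,*
$$\mathfrak R_{\rm pool}(T,S)\asymp\begin{cases}T^{-\kappa/q}+S^{-\kappa/(1+\mu)}+(ST)^{-\kappa/(q+n)},&q\ge n,\\ \min\{S,T\}^{-1/q},&\kappa=1.\end{cases}$$

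Taking $S=T^a$ in these theorems gives a complete answer at the batch rate.

**Corollary 1.** *For all $n\ge2$, $s>1$ and $\kappa\ge1$, the least $a$ for which $\lceil T^a\rceil$ bits give minimax excess value $\lesssim T^{-\kappa/q}$ is*
$$a=\mu/q\ \text{ under Assumptions 1 and 2},\qquad a=\min\{1,n/q\}\ \text{ under Assumption 1 alone}.$$

Table 1. Memory needed for the batch rate, up to logarithms.

| $(n,s,\kappa)$ | Batch excess value | Concordant sources | Arbitrary sources |
|---|---|---|---|
| $(2,2,1)$ | $T^{-2/3}$ | $T^{1/3}$ | $T$ |
| $(2,2,2)$ | $T^{-4/7}$ | $T^{1/7}$ | $T^{4/7}$ |
| $(5,4,2)$ | $T^{-1/2}$ | $T^{1/4}$ | $T$ |

**Remark 1.** The extra memory is caused by the order of arrival. If each patient came from one of the two hard sources chosen by a coin toss, the stream would be i.i.d. with the same pooled law, and Theorem 2 would apply. Smoothness also acts in opposite directions in the two settings. As $s$ grows, $\mu/q$ decreases to zero while $n/q$ increases.

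**Remark 2.** The exponent $\kappa/q$ is the classical one of [14, 20], and it exceeds $1/2$ when $s>n-1$. The lower bounds in Theorem 2 use standard arguments. The new ingredients are the analysis of (2) and the product term in (7), which has a matching upper bound when $q\ge n$ and at the batch rate.

## §4 Proofs of main results

### 4.1 Preliminary lemmas

For a cube $\Omega\subset\mathbb R^m$, write $\mathcal M_\rho f(y)=\rho^{-m}\int_{\Omega\cap B(y,\rho)}|f|$. The symbol $\|\nabla^\ell f\|_\infty$ denotes the largest supremum norm on $\mathbb R^m$ of a partial derivative of order $\ell$.

**Lemma 1.** *If $\Omega$ has side at least $\rho$, $y\in\Omega$ and $|\beta|\le\ell$, then*
$$\rho^{|\beta|}\sup_{B(y,2\rho)}|\partial^\beta f|\le C_{m,\ell}\big(\mathcal M_\rho f(y)+\rho^\ell\|\nabla^\ell f\|_\infty\big).$$

*Proof.* Rescale to $\rho=1$. The set $\Omega\cap B(y,1)$ contains a ball of radius $1/(2\sqrt m)$. For polynomials of degree below $\ell$, the claim is therefore the equivalence of norms in finite dimension. Apply this to the Taylor polynomial of $f$ at $y$ and bound the remainder. □

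Put $K(y)=e^{-|y|^2/2}$ and $G(y)=(2/\pi)^{m/4}e^{-|y|^2}$, so that $G*G=K$. After rescaling, the mean motion of (2) will be $\partial_\tau e=K*b$, where only the sign and size of $b$ are known. The next lemma turns this information into a contraction in the uniform norm.

**Lemma 2 (Contraction).** *For $Q\ge1$ there are $\alpha\in(0,1)$ and $A_0$, depending only on $m,\kappa,Q$, such that the following holds. Let $A\ge A_0$, $L\le A^2$, $E\ge1$ and $\vartheta(r)=\min\{1+r,E\}^{\kappa-1}$. Let $\Omega$ be a cube of side at least $1$. Let $b_\tau$, $0\le\tau\le L$, be piecewise constant in $\tau$, supported in $\Omega$, and bounded by $A^{2\kappa}$. Given $\|v_0\|_\infty\le A$, put*
$$v_\tau=v_0+\int_0^\tau G*b_r\,dr,\qquad e_\tau=G*v_\tau.$$
*Suppose that a.e. on $\Omega$,*
$$|b_\tau|\le Q\vartheta(|e_\tau|),\qquad b_\tau e_\tau\le Q-Q^{-1}|e_\tau|\vartheta(|e_\tau|).\tag{9}$$
*Then $\sup_\Omega|e_L|\le A^{3/2}$. If $L=A^2$, then $\sup_\Omega|e_L|\le A^{1-\alpha}$.*

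*Proof.* By translation it suffices to bound $e_L(0)$ when $0\in\Omega$. Let $R=A^\iota$, with $\iota\in(0,1)$ chosen below. In this proof $c,C$ depend only on $m,\kappa,Q$, while $C'$ may also depend on $\iota$.

The function $\Theta(r)=\int_0^{|r|}\vartheta$ is convex, satisfies $\Theta(2r)\le C\Theta(r)$, is at least $|r|$, and lies between $2^{-\kappa}|r|\vartheta(|r|)$ and $|r|\vartheta(|r|)$. Distinguishing whether $r'$ is at most a small multiple of $r$ gives
$$\vartheta(r)r'\le\lambda\Theta(r)+C_\lambda\Theta(r')\qquad(r,r'\ge0,\ \lambda>0).\tag{10}$$
Define
$$\psi(y)=e^{-\sqrt{1+|y|^2/R^2}},\qquad D(\tau)=R^m+\int_\Omega\psi\,\Theta(e_\tau).$$
We have $\int\psi\le CR^m$, $|\partial^\beta\psi|\le C_\beta R^{-|\beta|}\psi$ and $\psi(z)\le e^{|z-y|}\psi(y)$.

*Step 1: moving the weight through the Gaussian.* For large $A$ we have $\|v_\tau\|_\infty\le V:=A^{2\kappa+3}$. Choose $k_1$, independent of $A$, with $R^{k_1-1}\ge V$. In $G*(\psi v_\tau)(y)$, expand $\psi$ around $y$ to degree $k_1-1$. Each function $z^\beta G(z)$ is a linear combination of derivatives of $G$ of order at most $|\beta|$. Hence
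$$|G*(\psi v_\tau)-\psi e_\tau|\le\frac{C'\psi}R\Big(1+\sum_{|\beta|<k_1}|\partial^\beta e_\tau|\Big).$$
Put $\rho=R^{-1/(2k_1)}$ and choose $\ell\ge k_1$, independent of $A$, with $\rho^\ell V\le1$. Since $\|\nabla^\ell e_\tau\|_\infty\le C'V$, Lemma 1 gives
$$|\partial^\beta e_\tau|\le C'\rho^{-|\beta|}(1+\mathcal M_\rho e_\tau)\quad\text{on }\Omega,\qquad|\beta|<k_1.\tag{11}$$
By Jensen's inequality and Fubini's theorem, $\int_\Omega\psi\,\Theta(\mathcal M_\rho e_\tau)\le CD(\tau)$. Together with (9) and (10), this shows that for all $\tau,\tau'$,
$$\Big|\int b_\tau\big(G*(\psi v_{\tau'})-\psi e_{\tau'}\big)\Big|\le C'R^{-1/2}\big(D(\tau)+D(\tau')\big).\tag{12}$$

*Step 2: energy inequalities.* For any fixed bounded $v$,
$$\frac12\frac d{d\tau}\int\psi(v_\tau-v)^2=\int b_\tau\,G*\big(\psi(v_\tau-v)\big).$$
By (9), $\int\psi b_\tau e_\tau\le CR^m-cD(\tau)$. By (9) and (10), $|\int\psi b_\tau e_{\tau'}|\le(c/2)D(\tau)+CD(\tau')$. The coefficient in (12) is at most $c/8$ once $A$ is large in terms of $\iota$. The derivative above is therefore at most $CR^m-(c/8)D(\tau)$ for $v=0$, and at most $CD(\tau')-(c/8)D(\tau)$ for $v=v_{\tau'}$. Writing $J(r)=\int_{L-r}^LD$ and integrating, we get
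$$\int\psi v_L^2+J(L)\le C_1R^mA^2,\qquad\int\psi(v_L-v_{L-r})^2+J(r)\le C_1rD(L-r).\tag{13}$$
Here $C_1\ge1$ does not depend on $\iota$. We may thus fix $\theta=1/C_1$ and $\iota=\theta/(8m)$.

The Cauchy–Schwarz inequality gives $|G*v(0)|^2\le C\int\psi v^2$. Hence $|e_L(0)|\le CR^{m/2}A\le A^{3/2}$.

*Step 3: the final time.* Let $L=A^2$. We compare the last state with an earlier one, in the spirit of [16]. The second inequality in (13) implies $J(r)\le C_1rJ'(r)$, so $J(r)/r^\theta$ is nondecreasing. For $r_0=A^{3/2}$ it follows that $J(r_0)\le C_1R^mA^{2-\theta/2}$.

Choose $r\le r_0$ with $D(L-r)\le J(r_0)/r_0\le C_1R^mA^{1/2}$. Then (13) and (11), respectively, give
$$|e_L(0)-e_{L-r}(0)|\le CJ(r_0)^{1/2}\le CA^{1-3\theta/16},$$
$$|e_{L-r}(0)|\le C'R^mD(L-r)\le C'A^{3/4}.$$
The lemma follows with $\alpha=\theta/8$. □

### 4.2 Sample error

Let $Q=Q(H,\kappa)$ be the constant found in Step 3 of Section 4.3, and take $\alpha$ from Lemma 2. Set
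$$p=2\kappa+3,\qquad\Lambda=A^{\alpha/(3s)},\qquad B=\lceil A^p\rceil.$$
Fix an even integer $k$, independent of $A$, with $\Lambda^{k/2-s}\ge A^p$. We take $A$ sufficiently large, and then $N_*$ sufficiently large.

Within a stage we omit the index $j$, and sums over $i<t$ start at the beginning of that stage. Define
$$\Xi_t=\eta\sum_{i<t}\Big(Y_i\mathbf 1\{x_i\in\mathcal B_i\}K_\sigma(x_i',\cdot)-\int_{\mathcal B_i}g_i(x)K_\sigma(x',\cdot)\,dx\Big).$$

**Lemma 3.** *With probability at least $1-\delta$, throughout every stage, including its end,*
$$\|\Xi_t\|_\infty\le w/10,\qquad\sigma^k\|\nabla^k\Xi_t\|_\infty\le w/10.$$

*Proof.* Freedman's inequality [7] states that a martingale starting at zero, with increments bounded by $b$ and total conditional variance at most $V$, exceeds $z$ in modulus at some time with probability at most $2\exp\{-z^2/(2V+2bz)\}$.

Apply it to $\sigma^{|\beta|}\partial^\beta\Xi_t$ at a fixed point, with $|\beta|\in\{0,k\}$. Vertical sections of $\mathcal B_i$ have length at most $4w$, so we can take $b=C\eta$ and $V=CN\eta^2w\sigma^m$. By (4) and $w\ge\sigma^s$,
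$$N\sigma^mw^{2\kappa-1}\ge N_*\log\frac1{\delta\sigma}.$$
The probability of exceeding $w/20$ is therefore at most $2(\delta\sigma)^{cN_*/A^4}$.

The absolute sum of the kernel coefficients is at most $CN\eta\le\sigma^{-C}$, independently of $N_*$ and $\delta$. The functions in question thus have Lipschitz constant at most $\sigma^{-C}$ and are smaller than $w/10$ outside a ball of radius $\sigma^{-C}$. Take a union bound over a net of $\sigma^{-C}$ points. For large $N_*$, the failure probability in stage $j$ is at most $\delta\sigma_j$. These probabilities sum to at most $\delta$. □

### 4.3 Bounding the learning sequence

**Proof of Theorem 1.** Work on the event of Lemma 3. We prove by induction that the first iterate $h^\circ$ of each stage satisfies
$$\sup_I|h^\circ-\gamma|\le A^{1-\alpha/2}w,\qquad\|\nabla^kh^\circ\|_\infty\le w(\sigma\sqrt\Lambda)^{-k}.\tag{14}$$
This holds in the first stage, where $h^\circ\equiv1/2$ and $w=1/100$.

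Fix a stage satisfying (14). Put $\Omega=I/\sigma$ and
$$\varphi_t(y)=\frac{(h_t-\gamma)(\sigma y)}w,\qquad\tilde b_t(y)=-w^{-\kappa}\int(g_t\mathbf 1_{\mathcal B_t})(\sigma y,x_n)\,dx_n.$$
The function $\tilde b_t$ is supported in $\Omega$. By (2) and (4),
$$\varphi_t=\varphi^\circ+\frac{A^2}N\sum_{i<t}K*\tilde b_i-\frac{\Xi_t(\sigma\,\cdot)}w.\tag{15}$$

*Step 1: the initial state.* Let $\rho=\sqrt\Lambda$. Convolve $\gamma$ with a smooth compactly supported kernel of width $\sigma\rho$, integral one, and vanishing moments of orders $1,\dots,\lceil s\rceil$. The result $\gamma^\sharp$ satisfies
$$\|\gamma^\sharp-\gamma\|_\infty\le C(\sigma\rho)^s,\qquad\|\nabla^k\gamma^\sharp\|_\infty\le C(\sigma\rho)^{s-k}.$$
Since $(\sigma\rho)^s=100w\Lambda^{-s/2}$, the function $\varphi^\sharp=(h^\circ-\gamma^\sharp)(\sigma\,\cdot)/w$ obeys $|\varphi^\sharp-\varphi^\circ|\le1/8$ and $\|\nabla^k\varphi^\sharp\|_\infty\le2\rho^{-k}$.

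Lemma 1 bounds the derivatives of $\varphi^\sharp$ within distance $2\rho$ of $\Omega$. Multiplying by a cutoff at scale $\rho$ gives a function $F$ that equals $\varphi^\sharp$ on $\Omega$ and satisfies
$$\|\partial^\beta F\|_\infty\le CA^{1-\alpha/2}\rho^{-|\beta|}\qquad(|\beta|\le k).$$
Let $\mathsf L$ be the Laplacian, so that convolution with $G$ is $(\int G)e^{\mathsf L/4}$. Define
$$v_0=\Big(\int G\Big)^{-1}\sum_{i<k/2}\frac{(-\mathsf L/4)^iF}{i!}.$$
Differentiating $e^{\tau\mathsf L}\sum_{i<k/2}(-\tau\mathsf L)^iF/i!$ in $\tau$ leaves only a multiple of $e^{\tau\mathsf L}\mathsf L^{k/2}F$. Thus $\|G*v_0-F\|_\infty\le CA\rho^{-k}$. The constants in this step do not depend on $A$, so for large $A$,
$$\|v_0\|_\infty\le A,\qquad\sup_\Omega|G*v_0-\varphi^\circ|\le1/4.\tag{16}$$

*Step 2: blocks.* Divide the stage into $B$ blocks of $N/B$ patients, and assign them consecutive time intervals of length $A^2/B$. On each interval let $b_\tau$ be the average of $\tilde b_t$ over its block. Define $v_\tau,e_\tau$ as in Lemma 2. At every block endpoint, (15), (16) and Lemma 3 give
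$$\sup_\Omega|e_\tau-\varphi_t|\le1/4+1/10.\tag{17}$$

We show, by a second induction, that the first iterate $\bar\varphi$ of every block satisfies $\sup_\Omega|\bar\varphi|\le2A^{3/2}$. Suppose this holds for the current block and the earlier ones.

As long as $\sup_\Omega|\varphi_t|\le A^2$, Assumption 2 gives $|\tilde b_t|\le4H(A^2+2)^{\kappa-1}\le A^{2\kappa}$. During the block, the drift in (15) then changes by at most $CA^{2\kappa+2}/B\le C/A$, and the noise changes by at most $1/5$. Proceeding one patient at a time, we obtain throughout the block
$$|\varphi_t-\bar\varphi|\le1/2,\qquad|\tilde b_t|\le A^{2\kappa}\qquad\text{on }\Omega.\tag{18}$$
This is all we need if the stream ends inside the block. For a complete block, (17) also gives $|e_\tau-\bar\varphi|\le1$ on $\Omega$ during its time interval.

*Step 3: the drift has the right sign and size.* Fix $y\in\Omega$. Let $\bar h$ be the first threshold of the block and put $d=([\bar h(\sigma y)]-\gamma(\sigma y))/w$. This number has the sign of $\bar\varphi(y)$, and
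$$\min\{|\bar\varphi(y)|,1/(8w)\}\le|d|\le\min\{|\bar\varphi(y)|,1/w\}.$$
By (3) and (18), for every $t$ in the block, the section of $\mathcal B_t$ above $\sigma y$ contains $\{|u/w-d|\le1/2\}$ and is contained in $\{|u/w-d|\le5/2\}$. Clipping keeps both intervals inside $\mathcal X$. Hence
$$|b_\tau(y)|\le5H(|d|+5/2)^{\kappa-1}.$$

If $|e_\tau(y)|\ge6$, then $|d|\ge5$, and $u$ has the sign of $e_\tau(y)$ on the larger interval. So $\tilde b_t(y)e_\tau(y)\le0$ for every $t$ in the block. Every time in this stage is at most $3N$, and $N/B\ge H\sqrt{3N}$ when $N_*$ is large. We can therefore apply (6) to the block on the smaller interval, which gives
$$-b_\tau(y)\operatorname{sign}e_\tau(y)\ge H^{-1}(|d|-1/2)^{\kappa-1}.$$
If $|e_\tau(y)|<6$, both $|b_\tau e_\tau|$ and $|e_\tau|\vartheta(|e_\tau|)$ are bounded in terms of $H,\kappa$. Thus (9) holds with $E=1/w$ and a constant $Q(H,\kappa)$.

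Apply Lemma 2 up to the end of the current block. With (17), it proves the bound $2A^{3/2}$ for the next block.

*Step 4: the next stage.* At the end of the stage, Lemma 2 and (17) give
$$\sup_I|h-\gamma|\le(A^{1-\alpha}+1)w_j=(A^{1-\alpha}+1)A^{\alpha/3}w_{j+1}\le A^{1-\alpha/2}w_{j+1}.$$
By (14), (18) and Lemma 3,
$$\|\nabla^kh\|_\infty\le(CA^{2\kappa+2}+2)w_j\sigma_j^{-k}\le A^p\Lambda^{s-k}w_{j+1}\sigma_{j+1}^{-k}\le w_{j+1}(\sigma_{j+1}\sqrt\Lambda)^{-k}.$$
This proves (14) for the next stage.

We have shown that $\sup_I|h_t-\gamma|\le A^2w_j$ throughout stage $j$. There $t\le3N_j\le Cw_j^{-q}\log(1/(\delta\sigma_j))$ and $1/\sigma_j\le\Lambda t$. The uniform bound follows, and (1) and (5) give the excess value. □

### 4.4 Upper bounds under a memory constraint

**Proof of the upper bound in Theorem 2.** Take $\delta=1/T$. As in fast Gauss transforms [8], we merge kernel functions on a grid. With $\lambda=1/\log T$, Poisson summation gives
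$$\lambda^m\sum_{o\in\lambda\mathbb Z^m}G(y-o)G(z-o)=K(y-z)\big(1+O(e^{-\pi^2/(2\lambda^2)})\big).$$
Dropping the terms with $|y-o|>\log T$ or $|z-o|>\log T$ leaves a total error $O(e^{-c\log^2T})$.

For each stage $j$ and each grid point $o$ within $\log T$ of $I/\sigma_j$, store the running sum of the terms
$$\eta_jY_t\mathbf 1\{x_t\in\mathcal B_t\}G(x_t'/\sigma_j-o),$$
truncated in this way. There are $O(\log T)$ stages, and both $\sum_jN_j\eta_j$ and $1/w_j$ are at most $T^C$. So $C\log T$ bits per sum suffice to evaluate a function $\hat h_t$ with $\sup_I|\hat h_t-h_t|\le w/4$. Here $h_t$ is the exact expansion (2) formed with the bands actually used. We use
$$\mathcal B_t=\{x\in\mathcal X:|x_n-[\hat h_t(x')]|\le3w/2\},$$
which satisfies (3). Theorem 1 therefore applies.

An evaluation or update touches $(\log T)^C$ sums. The first $j$ stages occupy at most $\sigma_j^{-m}(\log T)^C$ bits. If this bound would exceed $S$, stop before stage $j$. In that case $w_j\lesssim S^{-1/\mu}$, and (14) bounds the error. Otherwise run to time $T$. The rule $\operatorname{sign}(x_n-\hat h(x'))$ has the asserted expected excess value, since the failure event contributes at most $1/T$. □

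**Proof of (8).** We estimate $\gamma$ on a grid and interpolate, as is done with active queries in [4]. Let $1/\sigma\ge\lceil s\rceil$ be an integer and $\varepsilon=\sigma^s$. Choose $\ell\in[\varepsilon,\sigma]$ and $\lambda\in(0,1]$ such that, for a large constant $C_2$,
$$\lambda T\ell^m\varepsilon^{2\kappa-1}\ge C_2\log T.\tag{19}$$
For each node $o\in\sigma\mathbb Z^m\cap I$, fix a cube $I_o\subset I$ of side $\ell$ containing $o$. Partition the column $I_o\times[0,1]$ into cells with sides between $\varepsilon/2$ and $\varepsilon$. Using the seed, replace $Y_t$ by $\tilde Y_t\in\{-1,0,1\}$, which is nonzero with probability $\lambda$ and has conditional mean $\lambda Y_t/\widetilde M$. The summary is the sum of the $\tilde Y_t$ in each cell.

By Taylor's formula there is a list of at most $\varepsilon^{-C}$ admissible functions that approximates every admissible function within $C\varepsilon$ on $I_o$. Each defines a rule that is constant on cells, by evaluation at their centres. Let $\hat\gamma_o$ be the member whose rule $\mathcal D$ maximizes $\sum\tilde Y_t\mathcal D(x_t)$ over the column.

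One listed rule $\mathcal D_0$ agrees with $\mathcal D^*$ wherever $|u|\ge C\varepsilon$. For another listed rule $\mathcal D$, let $E=\{\mathcal D\ne\mathcal D_0\}$. By (5), the sum $\sum_{x_t\in E}\tilde Y_t\mathcal D_0(x_t)$ has mean at least
$$\lambda T\varepsilon^{\kappa-1}(c|E|-C\ell^m\varepsilon),$$
and its variance is at most $H\lambda T|E|$. If $|E|$ exceeds a large multiple of $\ell^m\varepsilon$, Bernstein's inequality shows that the sum is positive except with probability $\exp\{-c\lambda T\varepsilon^{2\kappa-2}|E|\}$. When it is positive, $\mathcal D$ is not selected.

By (19) and a union bound, with probability at least $1-1/T$,
$$\int_{I_o}|\hat\gamma_o-\gamma|\le C\ell^m\varepsilon\qquad\text{for every }o.$$
On $I_o$ the difference is a polynomial of bounded degree plus $O(\varepsilon)$, so $|\hat\gamma_o(o)-\gamma(o)|\le C\varepsilon$. Local tensor-product interpolation with $\lceil s\rceil$ nodes per coordinate recovers $\gamma$ uniformly within $C\varepsilon$. The expected excess value is at most $C\varepsilon^\kappa+1/T$.

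Suppose $T\varepsilon^q\ge C_2\log T$. There are two ways to store the summary.

* Take $\lambda=1$ and the least $\ell\ge\varepsilon$ allowed by (19), and store all cell sums. This uses $C\sigma^{-m}\ell^m\varepsilon^{-n}\log T\lesssim\varepsilon^{-1-\mu}+\varepsilon^{-n-q}/T$ bits.
* Take $\ell=\sigma$ and the least allowed $\lambda$, and list the nonzero $\tilde Y_t$ with their cells. This uses $\lesssim\varepsilon^{-q}$ bits except with probability $1/T$. On overflow, output any rule.

Optimizing $\varepsilon$ and taking the better method proves (8). □

### 4.5 A family of hard distributions

From now on covariates are uniform. A function $\Delta$ with $|\Delta|\le1$ is realized as a treatment effect by binary rewards with $\mathbb P(r=1\mid x,a)=(1+a\Delta(x))/2$. The label $\zeta=a(2r-1)\in\{-1,1\}$ then has mean $\Delta(x)$ given $(x,a)$.

Let $1/\sigma$ be a large integer and $\varepsilon=\sigma^s$. Fix $\chi\in C_c^\infty((0,1)^m)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/3,2/3]^m$. Put $\varpi(v)=\operatorname{sign}(v)|v|^{\kappa-1}$ and
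$$\Phi(y,v)=\chi_0(v)\big(\varpi(v-\chi(y))-\varpi(v)\big)+\chi_1(v)P_y(v).$$
Here $\chi_0\in C_c^\infty((-3,3))$ equals $1$ on $[-2,2]$, and $\chi_1\in C_c^\infty((2,3))$ is nonnegative and nonzero. The polynomial $P_y$ of degree below $m$ is determined by $\int v^i\Phi(y,v)\,dv=0$ for $0\le i<m$.

The function $\Phi$ is bounded and supported in $(0,1)^m\times(-3,3)$. It is Hölder continuous if $\kappa>1$. Its variation in $v$ is bounded uniformly in $y$. With the vanishing moments, this shows that its Fourier transform in $v$ satisfies
$$|\widehat\Phi(y,\omega)|\le C\min\{|\omega|^m,|\omega|^{-1}\}.\tag{20}$$

Choose an integer $1\le J\le\sigma/(6m\varepsilon)$. Index reference hyperplanes by $\nu=(l,j)$, where $0\le l<\lfloor1/(36\varepsilon)\rfloor$ and $j\in\{0,\dots,J-1\}^m$:
$$L_\nu(x')=\frac13+6\varepsilon l+\frac\varepsilon\sigma\,j\cdot x',\qquad v_\nu(x)=\frac{x_n-L_\nu(x')}\varepsilon.$$
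For each column index $i\in\{0,\dots,1/\sigma-1\}^m$, define
$$\phi_{\nu,i}=c_0\varepsilon^{\kappa-1}\Phi(x'/\sigma-i,v_\nu),\qquad g_\nu=c_0\varepsilon^{\kappa-1}\varpi(v_\nu)\big(1+2\|\Phi\|_\infty\mathbf 1\{|v_\nu|>2\}\big).$$
The constant $c_0$ is chosen so that both are bounded by $1/8$ on $\mathcal X$. We abbreviate $\beta=(\nu,i)$. The number $\mathcal N$ of indices $\beta$ is within constant factors of $\varepsilon^{-1-\mu}J^m$.

For a vector $\xi$ of bits, put $g_{\nu,\xi}=g_\nu+\sum_i\xi_i\phi_{\nu,i}$. If $H\ge H_0$, this function satisfies (5) with the admissible threshold
$$\gamma=L_\nu+\varepsilon\sum_i\xi_i\chi(x'/\sigma-i).$$
Indeed, it equals $c_0\varpi(u)$ where $|v_\nu|\le2$. Elsewhere $|u|$ is comparable to $\varepsilon|v_\nu|$, and $|g_\nu|\ge2\|\phi_\beta\|_\infty$. For the same reason, (5) survives the addition of any function bounded by $\|\phi_\beta\|_\infty$ and supported in $\{|v_\nu|\ge3\}$.

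Up to $J^m$ of the functions $\phi_\beta$ overlap at a point. Nevertheless they obey the same Bessel bound as an orthogonal family. The mechanism is the one behind ridgelet frames [3].

**Lemma 4.** *For every $f\in L^2(\mathcal X)$, we have $\sum_\beta\langle f,\phi_\beta\rangle^2\le C\varepsilon^q\|f\|_2^2$, with $C$ independent of $J$.*

*Proof.* Columns are disjoint, so fix $i$. Use coordinates $x'=\sigma(i+y)$ and $x_n=\varepsilon v$, and extend $f$ by zero. Up to normalization, the inner products with slope index $j$ are the values of
$$F_j(a)=\iint f(y,v)\Phi(y,v-a-j\cdot y)\,dv\,dy$$
at $6$-separated points $a$. By the Sobolev inequality on unit intervals, their squares sum to at most $C\int(1+\omega^2)|\widehat F_j(\omega)|^2d\omega$, where
$$\widehat F_j(\omega)=\int_{[0,1]^m}\widehat f(y,\omega)\overline{\widehat\Phi(y,\omega)}\,e^{\mathrm i\omega j\cdot y}\,dy.$$
For $F\in L^2([0,1]^m)$, periodization with period $2\pi/|\omega|$ and Parseval's identity give
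$$\sum_{j\in\mathbb Z^m}\Big|\int F(y)e^{\mathrm i\omega j\cdot y}dy\Big|^2\le(1+2\pi/|\omega|)^m\|F\|_2^2.$$
By (20), $(1+\omega^2)(1+2\pi/|\omega|)^m|\widehat\Phi(y,\omega)|^2$ is bounded. Plancherel's theorem now proves the inequality with constant $C$ in the scaled coordinates. Undoing the scaling multiplies the constant by $c_0^2\varepsilon^{2\kappa-2}\sigma^m\varepsilon=c_0^2\varepsilon^q$. □

We use the following form of Assouad's argument.

**Lemma 5.** *Let $\xi$ be uniform and independent of $\nu$, and let $\bar g=g_{\nu,\xi}$ on $\{|v_\nu|\le2\}$. Let $\mathcal O$ be an observation that includes $\nu$ and given which the output is independent of $\xi$. Write $\mathrm{TV}_i$ for the total variation distance between the laws of $\mathcal O$ given $\xi_i=0$ and given $\xi_i=1$. If the average of $\mathrm{TV}_i$ over $i$ is at most $1/2$, the Bayes excess value is at least $c\varepsilon^\kappa$.*

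*Proof.* The set $\{\chi(x'/\sigma-i)=1,\ 1/3\le v_\nu\le2/3\}$ has volume at least $c\sigma^m\varepsilon$. On it, $|\bar g|\ge c\varepsilon^{\kappa-1}$ and $\operatorname{sign}\bar g=1-2\xi_i$. The majority value of the output on this set is a test of $\xi_i$, so it errs with probability at least $(1-\mathrm{TV}_i)/2$. Each error costs at least $c\sigma^m\varepsilon^\kappa$ in (1). Sum over the $\sigma^{-m}$ columns. □

### 4.6 Lower bounds

We give four sufficient conditions for the minimax excess value to be at least $c\varepsilon^\kappa$. Each lower bound then follows by taking $\varepsilon$ to be a small constant multiple of the value at which its condition becomes tight.

**Proof of the lower bound in Theorem 2.** Fix $\nu$ and sample i.i.d. with effect $g_{\nu,\xi}$.

First let $\mathcal O$ be the whole sample. Changing one bit gives Kullback–Leibler divergence at most $CT\|\phi_\beta\|_2^2\le CT\varepsilon^q$. By Pinsker's inequality, Lemma 5 applies if
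$$T\varepsilon^q\le c.\tag{21}$$

Next let $\mathcal O=(W_T,U)$. The bits are independent, so their mutual informations with $\mathcal O$ sum to at most $S\log2$. By Pinsker's inequality, $\sum_i\mathrm{TV}_i^2\le2S$. Lemma 5 therefore applies if $S\le c\varepsilon^{-\mu}$. □

**Proof of (7).** The first term follows from (21). Write $W=W_{T/2}$ for the state when the source changes.

*The second term.* This is a reduction from the index problem [12]. Take $J=1$ and independent uniform bits $z_\beta$. Choose $\nu$ uniformly and independently of them. Give the first source the effect $2\sum_\beta z_\beta\phi_\beta$ and the second source the effect $2g_\nu$.

The functions $\phi_\beta$ now have disjoint supports, and those belonging to other hyperplanes are supported in $\{|v_\nu|\ge3\}$. The pooled effect thus satisfies (5), with $\xi_i=z_{\nu,i}$. Take $\mathcal O=(W,U,\nu)$. The mutual informations of the $\mathcal N$ bits with $(W,U)$ sum to at most $S\log2$. Averaging over $\nu$ and $i$, the mean of $\mathrm{TV}_i$ is at most $\sqrt{2S/\mathcal N}$. Lemma 5 applies if $S\le c\varepsilon^{-1-\mu}$.

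*The third term.* If $\kappa=1$, then $q=1+\mu<n$, and the third term is at most the geometric mean of the first two. Assume $\kappa>1$. We hide the bits behind a random effect that appears with opposite signs in the two sources.

*Step 1: a bounded mask.* For a small constant $c_1$, take
$$J=\Big\lfloor\min\Big\{\frac\sigma{6m\varepsilon},\ \Big(\frac{c_1\varepsilon^{2-2\kappa}}{\log(1/\varepsilon)}\Big)^{1/m}\Big\}\Big\rfloor.$$
Then $J\ge1$ for small $\varepsilon$. At each point, at most one $\phi_\beta$ of each slope is nonzero. Writing $\phi(x)=(\phi_\beta(x))_\beta$, we have
$$\mathcal N\ge\frac{c\,\varepsilon^{-\min\{n,q\}}}{\log(1/\varepsilon)},\qquad|\phi(x)|^2\le CJ^m\varepsilon^{2\kappa-2}\le\frac{Cc_1}{\log(1/\varepsilon)}.\tag{22}$$

For $z\in\mathbb R^{\mathcal N}$ put $Z_z=\sum_\beta z_\beta\phi_\beta$. Let $\pi_0$ be the density of independent $N(0,100)$ coordinates. With probability tending to one as $\varepsilon\to0$, all coordinates are at most $1/\varepsilon$ in modulus. In that event, Hölder continuity of $\Phi$ shows that $\|Z_z\|_\infty$ is within $1/4$ of the maximum of $|Z_z|$ on a fixed net of $\varepsilon^{-C}$ points. By (22) and the Gaussian tail bound,
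$$\pi_0\{\|Z_z\|_\infty\le1/2\}\ge0.99$$
when $c_1$ and $\varepsilon$ are small.

Let $\pi_1$ be $\pi_0$ conditioned on this event, and let $\mathbf e_\beta$ denote the coordinate vectors. Translation by $2\mathbf e_\beta$ moves $\pi_0$ by at most $2/(10\sqrt{2\pi})<0.08$ in total variation. It therefore moves $\pi_1$ by at most $0.1$.

*Step 2: the two sources.* Draw $z\sim\pi_1$, a uniform $\nu$ and a uniform $\xi$ independently. The first source has effect $Z_z$. The second has effect
$$2g_{\nu,\xi}-Z_z=2g_\nu-Z_{z'},\qquad z'=z-2\sum_i\xi_i\mathbf e_{\nu,i}.$$
Both effects are bounded by $1$, and their average is exactly $g_{\nu,\xi}$.

Let $\mathcal U$ consist of the seed and the covariates and treatments of the first half. It is independent of $(z,\nu,\xi)$. The law of the second half is determined by $(\nu,z')$, so Lemma 5 can be used with
$$\mathcal O=(W,\mathcal U,\nu,z').$$
Let $\mathsf p_z$ be the law of $W$ given $\mathcal U$ when the first effect is $Z_z$. Given $(\mathcal U,\nu,\xi)$, the joint density of $(z',W)$ is a translate of $\pi_1(z)\mathsf p_z(W)$. Flipping $\xi_i$ changes the translation by $2\mathbf e_{\nu,i}$. Conditioning also on the other bits gives
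$$\mathrm{TV}_i\le0.1+\mathbb E_{\nu,\mathcal U}\int\pi_1(z)\,\mathrm{TV}(\mathsf p_z,\mathsf p_{z+2\mathbf e_{\nu,i}})\,dz.\tag{23}$$
The segments joining these parameters lie in $\mathcal Z=\{z:\|Z_z\|_\infty\le3/4\}$.

*Step 3: the information in the state.* We use the Fisher information argument of Barnes, Han and Özgür [2]. Fix $\mathcal U$ and $z\in\mathcal Z$, and put
$$\mathcal F_\beta(z)=\sum_{\mathsf w}\frac{(\partial_\beta\mathsf p_z(\mathsf w))^2}{\mathsf p_z(\mathsf w)},\qquad\Sigma=\sum_{t\le T/2}\phi(x_t)\phi(x_t)^\top,$$
where the first sum runs over the attainable states. The score of the first-half labels is
$$\mathsf s=\sum_{t\le T/2}\frac{\zeta_t}{1+\zeta_tZ_z(x_t)}\,\phi(x_t).$$
The scalar coefficients are independent, centred and bounded by $4$. Hoeffding's lemma gives $\mathbb Ee^{\langle\theta,\mathsf s\rangle}\le e^{8\|\Sigma\||\theta|^2}$ for every vector $\theta$.

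Put $\mathsf m_{\mathsf w}=\mathbb E[\mathsf s\mid W=\mathsf w]=\nabla_z\log\mathsf p_z(\mathsf w)$. Jensen's inequality gives
$$\mathsf p_z(\mathsf w)e^{\langle\theta,\mathsf m_{\mathsf w}\rangle}\le e^{8\|\Sigma\||\theta|^2}.$$
Optimizing $\theta$ yields $|\mathsf m_{\mathsf w}|^2\le32\|\Sigma\|\log(1/\mathsf p_z(\mathsf w))$. Since $W$ has at most $2^S$ values,
$$\sum_\beta\mathcal F_\beta(z)=\sum_{\mathsf w}\mathsf p_z(\mathsf w)|\mathsf m_{\mathsf w}|^2\le32\|\Sigma\|S.\tag{24}$$

The matrix Chernoff bound [19, Theorem 5.1.1] states that a sum $\Sigma$ of independent positive semidefinite $\mathcal N\times\mathcal N$ matrices, each of norm at most $b$, satisfies $\mathbb E\|\Sigma\|\le(e-1)\|\mathbb E\Sigma\|+b\log\mathcal N$. Lemma 4 gives $\|\mathbb E\Sigma\|\le CT\varepsilon^q$. With (22) we obtain
$$\mathbb E\|\Sigma\|\le C(T\varepsilon^q+1).\tag{25}$$

*Step 4: conclusion.* By the Cauchy–Schwarz inequality,
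$$\mathrm{TV}(\mathsf p_z,\mathsf p_{z+2\mathbf e_\beta})\le\frac12\int_0^2\sqrt{\mathcal F_\beta(z+r\mathbf e_\beta)}\,dr.$$
We have $\pi_1\le\pi_0/0.99$ and $\int\pi_0(z-r\mathbf e_\beta)^2/\pi_0(z)\,dz=e^{r^2/100}$. After a change of variables, a second application of Cauchy–Schwarz bounds the integral in (23) by $C(\int_{\mathcal Z}\pi_0\mathcal F_\beta)^{1/2}$. Averaging over $\beta=(\nu,i)$ and using (24) and (25), we find
$$\sigma^m\sum_i\mathrm{TV}_i\le0.1+C\sqrt{\frac{S(T\varepsilon^q+1)}{\mathcal N}}.$$

If (21) holds, the bound $c\varepsilon^\kappa$ is already proved. Otherwise $T\varepsilon^q+1\le CT\varepsilon^q$ and $\log(1/\varepsilon)\le C\log T$. By (22), Lemma 5 then applies whenever
$$ST\log T\le c\,\varepsilon^{-q-\min\{n,q\}}.$$
This gives the third term of (7) and completes the proof of Theorem 3. □

## §5 Discussion

For smooth threshold rules under Assumption 1, non-identical sampling costs at most logarithmic factors in sample size, but it can cost a polynomial factor in memory. With concordant sources, online OWL with varying Gaussians needs little more space than the rule itself. With arbitrary sources, the learner does not know where the pooled threshold will lie or how it will be tilted, and it must keep evidence about all the possibilities. When $n\ge q$, that evidence is essentially as large as the data set.

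The results have the following limits.

* When $\kappa>1$ and $q<n$, we determine the memory needed for the batch rate, but (7) and (8) do not match for all smaller memories.
* Our hard streams change the treatment effect, whereas [23] changes only the covariate distribution. We do not know whether covariate shift alone, in an order violating (6), can force a polynomial increase in memory.
* The algorithms use $s,\kappa,H$. We have not optimized constants or logarithms, and the constants in (4) are too large to serve as practical tuning advice.
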